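\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\title{An elementary proof that the cutting plane method is exact\\
for $p$-dispersion-sum problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiers, Bui and Loxton proved that a tangent cutting plane method solves the
$p$-dispersion-sum problem in finitely many steps, although the objective is
not concave. Their proof rests on Schoenberg's embedding theorem for powers of
the Euclidean distance, and on an auxiliary model that contains every possible
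cut. This paper gives a short, self-contained proof that needs neither. After
one coordinate is added to the locations, the validity of the cuts follows from
the signs of the coefficients in the binomial series. The argument involves no
integrals, and it treats all dimensions and all exponents $r\in(0,2]$ at once.

\medskip\noindent\textbf{Keywords} $p$-dispersion problem $\cdot$ cutting planes
$\cdot$ conditionally negative definite matrices $\cdot$ binomial series

\smallskip\noindent\textbf{Mathematics Subject Classification} 90C09; 90C26; 90B80
\end{abstract}

\section{Introduction}\label{intro}

Dispersion problems ask for a prescribed number of sites that lie as far apart
as possible. They model, among other things, the placement of undesirable
facilities and the selection of diverse groups. When spread is measured by the
sum of the pairwise distances, one obtains the $p$-dispersion-sum problem
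\citep{Kuby1987}.

An instance consists of locations $v_1,\dots,v_n\in\R^s$, not necessarily
distinct, an integer $p$ with $0\le p\le n$, and an exponent $r\in(0,2]$. Write
$Q=[q_{ij}]$ with $q_{ij}=\norm{v_i-v_j}^r$, where the norm is Euclidean. The
problem is
\begin{align}
\max\quad & f(x)=\tfrac12\ang{Qx,x},\tag{PDSP}\label{pdsp}\\
\text{s.t.}\quad & \sum_{i=1}^n x_i=p,\qquad x\in\{0,1\}^n.\notag
\end{align}

Early exact methods used linear reformulations \citep{Kuo1993} or branch and
bound \citep{Pisinger2006,Marti2010}. \citet{Spiers2022} instead applied outer
approximation \citep{Duran1986,Fletcher1994}, which replaces the objective by a
growing family of its tangent planes. Their main result (their Theorem~1) is
that this method finds an optimal solution of \eqref{pdsp} in finitely many
steps. The reason is that $f$, while not concave on $\R^n$, is concave on the
hyperplane $\sum_i x_i=p$. \citet{Cevallos2015} had used the same property to
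design approximation algorithms. For later developments of the cutting plane
method, see \citet{Bui2024}, \citet{Bui2025} and \citet{BuiDeMarchi2025}.

The proof in \citet{Spiers2022} has four stages. The embedding theorem of
\citet{Schoenberg1937} realizes the numbers $q_{ij}$ as squared distances
between new points. The criterion of \citet{Schoenberg1935} then shows that $Q$
is \emph{conditionally negative definite}, meaning that
\begin{equation}\label{cnd}
\ang{Qz,z}\le0\quad\text{whenever}\quad\sum_{i=1}^n z_i=0.
\end{equation}
Next, \eqref{pdsp} is shown to be equivalent to the linear model with all
$\binom np$ cuts. Finally, that model is compared with the one at which the
algorithm stops.

The difficulty lies in \eqref{cnd}, which is quoted there and not proved. The
shortest proofs of \eqref{cnd} that we know of in the literature start from one
of the representations
\[
\norm v^r=C_r\int_0^\infty\frac{1-e^{-\lambda\norm v^2}}{\lambda^{1+r/2}}\,d\lambda,
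\qquad
\norm v^r=C_{r,s}\int_{\R^s}\frac{1-\cos\ang{w,v}}{\norm w^{s+r}}\,dw.
\]
See \citet{Schoenberg1938}, \citet{Micchelli1986} and \citet{Bogomolny2007} for
the first, and \citet{Szekely2013} for the second. One has to establish the
convergence and the value of a singular integral, and then the positive
definiteness of the Gaussian or cosine kernel inside it. Both integrals diverge
at $r=2$, so that case is handled separately.

This paper proves the convergence theorem from the binomial series alone. The
embedding theorem, the integral representations, the separate case $r=2$ and
the model with all cuts are no longer needed. The key step is an explicit
substitution that expresses $\norm{v_i-v_j}^2$, up to scale and a vanishing
error, as one minus an inner product.

Section~\ref{method} contains the whole proof: Proposition~\ref{valid} shows
that the cuts are valid, and Theorem~\ref{main} deduces finite convergence.
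Section~\ref{example} gives a three-point example that clarifies what
convergence means here, and Section~\ref{conclusion} concludes.

\section{Cutting Plane Methodology}\label{method}

We keep the notation of \citet{Spiers2022}. Thus $K$ is the feasible set of
\eqref{pdsp}, the tangent plane to $f$ at $y$ is
\[
h(x,y):=f(y)+\ang{Qy,x-y},
\]
and the cuts at the points of a set $A\subset K$ define the region
\[
\Gamma_A:=\{(x,\theta)\in K\times\R:\ \theta\le h(x,y)\ \text{for all }y\in A\}.
\]

We first explain where the proof of validity comes from. For unit vectors,
$\norm{u-u'}^r$ is a constant multiple of $(1-\ang{u,u'})^{r/2}$, which can be
expanded in powers of $\ang{u,u'}$. Each such power is a positive semidefinite
kernel \citep{Schur1911}. This way of treating kernels on a sphere is classical
\citep{Schoenberg1942}; see \citet{Gneiting2013} for powers of the chordal
distance, and \citet{Reams1999} for related work on entrywise square roots of
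matrices. To apply it to arbitrary locations, we use the familiar fact that a
small cap of a sphere is nearly flat. We shrink the locations and place them
near a pole, slightly inside the sphere, so that the series is needed only in
the interior of its interval of convergence. None of the works just cited is
assumed below.

\begin{proposition}\label{valid}
For all $x,y\in K$, we have $f(x)\le h(x,y)$.
\end{proposition}

\begin{proof}
Put $z:=x-y$, so that $\sum_i z_i=0$. Expanding $f(y+z)$ gives
$f(x)=h(x,y)+\frac12\ang{Qz,z}$, so we must show that $\ang{Qz,z}\le0$.

For $\eps>0$, define
\[
u_i:=\left(\sqrt2\,\eps v_i,\ \ 1-\eps^2\norm{v_i}^2-\eps^3\right)\in\R^{s+1}.
\]
Multiplying out, we find that for all $i,j$, as $\eps\to0$,
\begin{equation}\label{lift}
1-\ang{u_i,u_j}=\eps^2\norm{v_i-v_j}^2+2\eps^3+O(\eps^4).
\end{equation}
Hence, for all small $\eps$, every $\ang{u_i,u_j}$ lies in $(0,1)$, even when
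$v_i=v_j$.

Let $a:=r/2\in(0,1]$. For $|t|<1$, the binomial series reads
\[
(1-t)^a=1-\sum_{m=1}^\infty c_mt^m,
\qquad c_m=\frac{a}{m!}\prod_{l=1}^{m-1}(l-a)\ge0.
\]
Substitute $t=\ang{u_i,u_j}$, multiply by $z_iz_j$, and add the $n^2$ resulting
equations. The constant terms contribute $(\sum_i z_i)^2=0$, which leaves
\begin{equation}\label{series}
\sum_{i,j}z_iz_j\left(1-\ang{u_i,u_j}\right)^a
=-\sum_{m=1}^\infty c_m\sum_{i,j}z_iz_j\ang{u_i,u_j}^m.
\end{equation}
Written in the coordinates $u_{i,1},\dots,u_{i,s+1}$ of $u_i$, each inner sum
on the right is a sum of squares:
\[
\sum_{i,j}z_iz_j\ang{u_i,u_j}^m
=\sum_{l_1,\dots,l_m=1}^{s+1}\Big(\sum_i z_i\,u_{i,l_1}\cdots u_{i,l_m}\Big)^2\ge0.
\]
So the left side of \eqref{series} is nonpositive. Divide it by $\eps^r$ and
let $\eps\to0$. By \eqref{lift}, the limit is
$\sum_{i,j}z_iz_j\norm{v_i-v_j}^r=\ang{Qz,z}$, which is therefore nonpositive
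as well.
\end{proof}

Algorithm~\ref{alg} is the method of \citet{Spiers2022}. It stores the set
$A_k$ of points visited so far and their best objective value $\LB_k$. Any pair
that passes the loop test may be chosen; it does not have to maximize $\theta$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
Choose any $x^0\in K$, and put $A_0:=\{x^0\}$, $\LB_0:=f(x^0)$, $k:=0$\;
\While{some $(x,\theta)\in\Gamma_{A_k}$ has $\theta>\LB_k$}{
  Let $(x^{k+1},\theta^{k+1})$ be any such pair\;
  $A_{k+1}:=A_k\cup\{x^{k+1}\}$\;
  $\LB_{k+1}:=\max\{\LB_k,f(x^{k+1})\}$\;
  $k:=k+1$\;
}
\caption{The tangent cutting plane algorithm.}\label{alg}
\end{algorithm}
\medskip

What remains is the usual reasoning for outer approximation: no point is
visited twice, and no cut removes a pair $(x,f(x))$
\citep[see][]{Fletcher1994,BuiDeMarchi2025}. The first of these observations,
like the expansion of $f(y+z)$ above, also appears in \citet{Spiers2022}.

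\begin{theorem}[\citealp{Spiers2022}]\label{main}
For every instance of \eqref{pdsp}, every starting point and every choice of
pairs in the loop, Algorithm~\ref{alg} stops at some $k\le\binom np-1$. At that
moment $\LB_k=\max_{x\in K}f(x)$, so the best of the iterates $x^0,\dots,x^k$
is an optimal solution of \eqref{pdsp}.
\end{theorem}

\begin{proof}
If $(x,\theta)\in\Gamma_{A_k}$ and $x\in A_k$, then
$\theta\le h(x,x)=f(x)\le\LB_k$. Thus every pass through the loop adds a new
point of $K$, and the algorithm stops at some $k\le|K|-1=\binom np-1$.

For this $k$ and any $x\in K$, Proposition~\ref{valid} gives
$(x,f(x))\in\Gamma_{A_k}$. The loop test has failed, so
$f(x)\le\LB_k=\max\{f(x^0),\dots,f(x^k)\}$. Since all the iterates belong to
$K$, the best of them is optimal.
\end{proof}

\section{Numerical Example}\label{example}

\citet{Spiers2022} phrase their theorem as finite convergence of the sequence
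$\{x^k\}$ to an optimal solution. What their proof establishes is that the
algorithm stops and that its best iterate is optimal, exactly as in
Theorem~\ref{main}. The following instance shows that ``best'' cannot be
replaced by ``last''.

Take $p=2$, $r=1$ and the locations $v_1=(4,0)$, $v_2=(0,3)$, $v_3=(0,0)$, so
that $q_{12}=5$, $q_{13}=4$ and $q_{23}=3$. The feasible points $x^0=(1,1,0)$,
$x^1=(1,0,1)$ and $x^2=(0,1,1)$ have objective values $5$, $4$ and $3$, and
\[
h(x^1,x^0)=7,\qquad h(x^2,x^0)=7,\qquad h(x^2,x^1)=8.
\]
With $\theta^1=\theta^2=7$, the algorithm may therefore visit $x^0,x^1,x^2$ in
this order. This run attains the bound $\binom32-1$, and its only optimal
iterate is the first.

\section{Conclusions and future work}\label{conclusion}

The exactness of the cutting plane method for \eqref{pdsp} follows from the
substitution \eqref{lift}, the binomial series and the stopping rule. The
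hypothesis $r\le2$ enters only through the signs of the coefficients $c_m$. The
feasible set enters only as a nonempty finite subset of the hyperplane
$\sum_i x_i=p$. The same proof, with the bound $|K|-1$, therefore covers
feasible problems with side constraints or bounded integer variables.

The integral proofs of \eqref{cnd} also give strict inequality when $r<2$, the
locations are distinct and $z\ne0$. The limit taken here does not, and
Theorem~\ref{main} does not require it. The proof also says nothing about
typical running times. In particular, it leaves unexplained the rapid growth in
the number of cuts with the dimension $s$ that \citet{Spiers2022} observed.

\end{document}
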